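# Optimal Routing and Cascading under Unknown Dependence between Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers and cascades for large language models (LLMs) are driven by one quality estimator per model. Validating each estimator separately says nothing about how the errors of different models are related. Existing optimality results avoid this difficulty by (1) taking the estimates at face value, (2) assuming independent models, or (3) assuming a known joint distribution. We instead find the deterministic strategy with the best guarantee over every possible dependence. First, for arbitrary per-model distributions, we prove that an *index strategy* is optimal among all deterministic adaptive strategies. The form of Weitzman's search rule therefore survives without independence. Second, when the estimators are only known to be calibrated, we solve the problem explicitly. The optimum is a shortest path that visits models by increasing cost and applies one ex-ante test and one post-hoc threshold to each. For routing, it is also optimal among randomized strategies. Finally, receiving calibrated estimates before generation instead of after improves the guarantee by a factor of at most $e$, and this constant is tight.

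## 1 Introduction

A system with access to several LLMs has to decide which ones to run on a query and which answer to return. It usually knows each model better than it knows the collection, because models come from different providers and are evaluated on different samples. A useful selection strategy should have a guarantee that follows from these separate evaluations.

**Routing and Cascading** A router picks one model using *ex-ante* estimates, which are available before generation. A cascade tries models in turn using *post-hoc* estimates of the answers. Dekoninck et al. (2025) combine the two into cascade routing and identify the estimators as the main factor in its success. Their optimality theorems concern objectives in which the estimates stand in for the true qualities.

**Unmeasured Dependence** Good individual estimators do not justify this substitution. Selecting a model conditions on the estimates of the others, and calibration need not survive that conditioning. We give an example in which all estimators are calibrated and all models are almost always right, yet the model with the highest estimate is almost always wrong.

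**This Work: Minimax Cascade Routing** We ask which strategy performs best under the worst dependence consistent with the per-model evaluations. The competing strategies may reorder models after each answer, use one model's estimate to choose another, and return to earlier answers. We show that, among deterministic strategies, a simple one is exactly optimal.

**Key Contributions**

- For calibrated estimators, we derive the optimal router and a distribution on which no strategy improves on it (§2).
- We prove that a threshold cascade is within a factor $e$ of a router that sees all estimates in advance, and that $e$ is tight (§3).
- We prove that index strategies are optimal among deterministic strategies for arbitrary marginals. The optimum is NP-hard to compute in general, but for calibrated estimators it is a shortest path (§4). These are our main results.

## 2 Routing as a Shortest Path

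Proofs for this section are in App. A.

**Brief Overview** We define the problem, introduce a family of strategies called chains, and show that the best chain is an optimal router.

**Quality and Cost** On a random query, each model $m_j$, $j=1,\dots,k$, has a *record* $\omega_j=(A_j,Y_j,Q_j,C_j)$. The ex-ante signal $A_j$ is free. Running the model costs $C_j\ge0$ and reveals the post-hoc signal $Y_j$. Its answer has quality $Q_j\in[0,1]$, which need not be observed. Costs are multiplied in advance by the tradeoff parameter $\lambda$.

**Definition 1 (Strategy).** A strategy sees $A_1,\dots,A_k$ and adaptively runs models, each at most once. It then returns an answer it has obtained or abstains, which has quality $0$. Its *loss* is one minus the returned quality, plus the total cost.

We consider two kinds of knowledge about the models.

- *Known marginals.* The law of each record is known and has finite support.
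- *Calibrated estimates.* The costs are constants $c_1\le\dots\le c_k$. The law of each pair $(A_j,Y_j)$ is known and has finite support. About quality, we only know that $\mathbb E[Q_j\mid A_j,Y_j]=Y_j$. We call $X_j=1-Y_j$ the *risk*.

**Definition 2 (Optimal Guarantee).** A *world* is a joint law of the records that agrees with this knowledge. The *guarantee* $W(\pi)$ of a strategy $\pi$ is the supremum of its expected loss over all worlds. We write $V_{\rm det}$ for the best guarantee of a deterministic strategy. We write $V_{\rm rand}$ when the strategy may also flip coins that are independent of the records.

If the knowledge holds within each of several query categories, our results apply to each category separately. Until §4, we assume calibrated estimates.

**Routing** In a *routing instance*, each $Y_j$ is a function of $A_j$, so running a model reveals nothing new. The usual router maximizes $Y_j-c_j$. Calibration does not protect it.

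**Proposition 1 (Failure of the Highest Estimate).** *For each $n\ge2$, there is a world with $n^2$ equally priced models and calibrated ex-ante estimates in which every model has accuracy at least $1-1/n$, while choosing the highest estimate has accuracy $1/(n+1)$.*

**One Model with a Fallback** Suppose that we have only $m_j$ and a perfect fallback with price $t\in[0,1]$. A *rule* for $m_j$ decides from $A_j$ whether to run it, and then decides from $(A_j,Y_j)$ whether to accept its answer. The loss of the rule is

$$
L_j(t)=\begin{cases}t&\text{if it skips,}\\ c_j+t&\text{if it runs and rejects,}\\ c_j+1-Q_j&\text{if it runs and accepts.}\end{cases}
$$

The smallest expected loss is

$$
g_j(t)=\mathbb E\min\big\{t,\;c_j+\mathbb E[\min(X_j,t)\mid A_j]\big\}.\tag{1}
$$

It is attained by running when $c_j+\mathbb E[\min(X_j,t)\mid A_j]<t$ and then accepting when $X_j\le t$.

**Definition 3 (Chain).** A chain consists of models $j_1<\dots<j_n$ of cost at most $1$, each with a rule. It applies the rules in order, returns the first accepted answer, and abstains if there is none. With $t_i=c_{j_{i+1}}$ for $i<n$ and $t_n=1$, its *length* is

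$$
c_{j_1}+\sum_{i=1}^n\big(\mathbb E L_{j_i}(t_i)-c_{j_i}\big).
$$

The empty chain has length $1$.

**Lemma 1 (Guarantee of a Chain).** *In every world, the expected loss of a chain is at most its length.*

**Optimal Routing** Let $\Phi$ be the smallest length of a chain. To compute it, leave out the models that cost more than $1$ and add a final node with $c_{k+1}=1$ and $b_{k+1}=0$. Then

$$
b_j=\min_{l>j}\big\{g_j(c_l)-c_j+b_l\big\},\qquad \Phi=\min_{j\le k+1}\{c_j+b_j\}.\tag{2}
$$

This takes $O(kN)$ arithmetic operations, where $N$ is the total support size of the pairs $(A_j,Y_j)$.

> **Algorithm 1: Shortest Chain**
>
> 1. Solve (2). Let $\mathrm{next}(j)$ attain $b_j$, and start from a node $j$ that attains $\Phi$.
> 2. If $j=k+1$, abstain. Otherwise, set $t=c_{\mathrm{next}(j)}$.
> 3. If $c_j+\mathbb E[\min(X_j,t)\mid A_j]<t$, run $m_j$. If it was run and $X_j\le t$, return its answer.
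> 4. Set $j=\mathrm{next}(j)$ and go to step 2.

In a routing instance, the algorithm accepts whenever it runs a model. It is therefore a router.

**Theorem 1 (Optimal Routing).** *In every routing instance, $V_{\rm rand}=V_{\rm det}=\Phi$. Moreover, there is a single world in which every strategy has expected loss at least $\Phi$.*

**Example** Let $m_1$ cost $0.02$, with risk $0.05$ on 70% of queries and risk $0.6$ on the rest. Let $m_2$ cost $0.2$ and have constant risk $0.04$. Used alone, they lose $0.235$ and $0.24$. If the risks are known ex ante, the shortest chain uses $m_1$ when its risk is low and $m_2$ otherwise. It guarantees $0.109+0.04=0.149$.

**Ex-Ante Quality Estimation** The world in Theorem 1 has one scalar difficulty, conditional on which the models are independent. A one-dimensional difficulty scale thus arises as the worst case, without being assumed.

## 3 Cascading as Delayed Routing

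Proofs for this section are in App. B.

**Brief Overview** A cascade pays for an answer before it sees the estimate. We determine how much this delay can cost.

**Cascading** A *threshold cascade* is a chain that never skips and accepts each answer by a threshold on its risk. Given any instance, form a routing instance by revealing every pair $(A_j,Y_j)$ in advance. Let $\Phi^\circ$ be its optimal guarantee.

**Theorem 2 (Price of Delay).** *Every instance with calibrated estimates has a threshold cascade $\pi$ with*

$$
\Phi^\circ\le V_{\rm rand}\le W(\pi)\le e\,\Phi^\circ .
$$

*For every $\varepsilon>0$, there is an instance with $V_{\rm rand}\ge(e-\varepsilon)\Phi^\circ$ and $\Phi^\circ>0$.*

**Post-Hoc Quality Estimation** The timing of an estimate is therefore worth at most a constant factor, while its accuracy can be worth an arbitrary factor. For example, take a free model with error rate $\delta$ and a perfect model of cost $\delta$. Constant estimates give the guarantee $\delta$. An exact post-hoc check of the free model gives $\delta^2$.

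## 4 Cascade Routing as an Index Strategy

Proofs for this section are in App. C.

**Brief Overview** We now use both kinds of signal. We first find the form of the optimal strategy for arbitrary marginals, and then identify it for calibrated estimates.

**Definition 4 (Index Strategy).** Each model has an ex-ante index $\sigma_j(A_j)$, which is replaced by a post-hoc index $\theta_j(A_j,Y_j)$ once the model has been run. The strategy repeatedly selects a model with the smallest current index. If this index is at least $1$, it abstains. Otherwise, it runs the model, or returns its answer if it has already been run.

**Theorem 3 (Optimality of Index Strategies).** *For any known marginals, some index strategy has guarantee $V_{\rm det}$.*

The theorem allows graded qualities, noisy signals and random costs. The index functions are chosen jointly, but each reads only the signals of its own model. Without ex-ante signals, the order of the models is fixed, so reordering them during a query cannot improve the guarantee.

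**Computing the Optimum** This structure alone does not make the problem tractable.

**Proposition 2 (Hardness).** *For known marginals, computing $V_{\rm det}$ is NP-hard, even with equal costs, no ex-ante signals and $Y_j=Q_j$.*

With calibrated estimates, however, the algorithm of §2 is optimal for any combination of ex-ante and post-hoc information.

**Theorem 4 (Optimal Cascade Routing).** *For calibrated estimates, $V_{\rm det}=\Phi$. Algorithm 1 has expected loss at most $\Phi$ in every world, and every deterministic strategy has expected loss at least $\Phi$ in some world.*

**Example** In the example of §2, suppose that the risk of $m_1$ is only revealed post hoc. The optimal cascade accepts $m_1$ when its risk is at most $0.2$ and guarantees $0.115+0.04=0.155$. The threshold is the price of the next model. That model's accuracy affects whether it enters the chain, but does not otherwise affect the threshold.

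**Prior Work** Dekoninck et al. (2025, Corollary 1) describe thresholding as their cascade with uninformative estimates of the remaining models. Theorem 4 shows that, without ex-ante signals, thresholding is the best deterministic use of individually calibrated estimators. They also find that cascades can help without differences in model size. With equal costs, (2) gives $\Phi=\min_j g_j(1)$, so one model suffices. Any gain of a deterministic cascade in that case comes from favorable dependence.

**Cost Budgets** Let $\Phi(\lambda)$ be the shortest length for the costs $\lambda c_j$. For a budget $B>0$, put $E^*(B)=\max_{\lambda\ge0}\{\Phi(\lambda)-\lambda B\}$.

**Corollary 1 (Optimal Use of a Budget).** *In every world, a mixture of at most two shortest chains for a common $\lambda$ has expected cost at most $B$ and expected quality at least $1-E^*(B)$. Choosing the mixture only requires the chains' expected costs in that world. For a routing instance, there is a world in which no strategy within the budget does better.*

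**Randomization** Unlike Theorem 1, Theorem 4 does not extend to randomized strategies.

**Proposition 3 (Value of Coins).** *There is an instance with three models and calibrated estimates such that $V_{\rm rand}\le0.99\,V_{\rm det}$ and $V_{\rm det}>0$.*

By Theorem 2, the gain from coins is at most a factor $e$. We do not determine the exact factor.

## 5 Related Work

**Routing and Cascading** Threshold cascades are standard for LLMs (Chen et al., 2023), and the acceptance test behind (1) is Chow's (1970) reject rule. Jitkrittum et al. (2023) show that deferring on confidence alone can be suboptimal for a given joint distribution. We take the setting with both kinds of estimate from Dekoninck et al. (2025), as well as the idea of meeting a budget by mixing two strategies.

**Sequential Search** Weitzman (1979) proved that an index rule is optimal for independent alternatives. Our proof of Theorem 3 adapts the moving-price view of his rule (Kleinberg et al., 2016), with maxima in place of expectations. For a known joint distribution, Chawla et al. (2020) and Bansal et al. (2025) approximate the best fixed order, and Chawla et al. (2023) approximate the best adaptive strategy. Auster and Che (2025) study minimax regret for binary rewards without knowledge of their distribution.

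**Unknown Dependence** The closest work in subject is Guo et al. (2026), on the worst-case expected cost of asking language models in sequence. When binary answers are checked exactly, the worst case for a fixed sequence follows from the Fréchet bounds. We claim no novelty for that case, which includes the lower-bound example in Theorem 2. That example and the random geometric grid in App. B are adapted from online bidding (Chrobak et al., 2008).

Optimization against all couplings of given marginals appears in Agrawal et al. (2012) and in Carroll's (2017) work on screening. The duality with separable penalties that we use is standard there. De Oliveira et al. (2021) study free signals about a common state under unknown dependence. To our knowledge, these works do not give an exact optimum over adaptive strategies with costly, noisy inspection.

## 6 Conclusion

We determined what a deterministic model selection strategy can guarantee when each model is evaluated separately. An index strategy is optimal for any marginals, and for calibrated estimates one shortest-path algorithm solves routing, cascading and cascade routing. The guarantees are conservative, since joint evaluations or comparisons between answers can support better strategies. Computing the randomized optimum efficiently in the presence of post-hoc estimates remains open.

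## A Routing

**Proof of Proposition 1.** Let $k=n^2$. Draw a query $x\in\{1,\dots,k+1\}$ with $\Pr[x\ge j]=n/(n+j-1)$, so that $\Pr[x=j\mid x\ge j]=1/(n+j)$.

If $x\ge j$, model $m_j$ has estimate $1-1/(n+j)$ and is wrong exactly when $x=j$. If $x<j$, it has estimate $1-1/n$ and is wrong with probability $1/n$. All estimates are calibrated and at least $1-1/n$. The highest belongs to $m_{\min(x,k)}$. This model is right only when $x=k+1$, which has probability $1/(n+1)$. ∎

**Proof of Lemma 1.** Write $L_i=L_{j_i}(t_i)$. This is defined whether or not the chain reaches position $i$, and $L_i\ge c_{j_i}$ because $t_i\ge c_{j_i}$. If $h$ is the last position reached, the loss is

$$
\sum_{i<h}(L_i-t_i)+L_h=c_{j_1}+\sum_{i\le h}(L_i-c_{j_i}).
$$

This includes abstention, since $t_n=1$. Add the nonnegative terms with $i>h$ and take expectations. ∎

The next lemma extracts a difficulty variable from (2). It holds for all instances with calibrated estimates, and we use it again in App. C.

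**Lemma 2 (Difficulty).** *There is a finitely supported random variable $\Gamma\in[0,1]$ with $\mathbb E\Gamma=\Phi$ such that, whenever $c_j\le t\le1$,*

$$
\mathbb E\big(\min(\Gamma,t)-c_j\big)^+\le g_j(t)-c_j.\tag{3}
$$

*Proof.* For $w\in[0,1]$, let $F(w)=\min_l(b_l+c_lw)$, with $l$ ranging over the nodes of (2). This function is concave and piecewise linear. Since $b_l\ge0$ and $b_{k+1}=0$, we have $F(0)=0$. Also, $F(1)=\Phi$.

Let $\Gamma=F'(U)$ for $U$ uniform on $[0,1]$. Then $\mathbb E\Gamma=\Phi$, and concavity gives

$$
\Pi(s):=\mathbb E(\Gamma-s)^+=\max_{w\in[0,1]}\{F(w)-sw\}.
$$

The left side of (3) equals $\Pi(c_j)-\Pi(t)$.

Fix a rule that attains $g_j(t)$, and let $r$ be its probability of skipping or rejecting. Its expected loss at price $s$ has the form $u+rs$. We have $u+rc_j\ge c_j$, because $L_j(c_j)\ge c_j$. Choose $l$ with $F(r)=b_l+c_lr$.

If $l\le j$, this supporting line has slope at most $c_j$. Hence $\Pr[\Gamma>c_j]\le r$, and

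$$
\Pi(c_j)-\Pi(t)\le r(t-c_j)\le u+rt-c_j=g_j(t)-c_j.
$$

If $l>j$, then $F(w)\le b_j+c_jw$ and (2) give

$$
\Pi(c_j)\le b_j\le u+rc_l-c_j+b_l=u-c_j+F(r).
$$

Subtracting $\Pi(t)\ge F(r)-tr$ again yields (3). ∎

We use the following form of Strassen's (1965) theorem. If bounded random variables $G$ and $X$ satisfy $\mathbb E\min(G,s)\le\mathbb E\min(X,s)$ for all real $s$, they can be coupled so that $\mathbb E[G\mid X]\le X$.

**Proof of Theorem 1.** The upper bound is Lemma 1. For the lower bound, put $G_j=(\Gamma-c_j)^+$.

In a routing instance, $g_j(t)=\mathbb E\min(t,c_j+X_j)$. Thus (3) states that $\mathbb E\min(G_j,s)\le\mathbb E\min(X_j,s)$ for $0\le s\le1-c_j$. This extends to all $s$, since $X_j\ge0$ and $0\le G_j\le(1-c_j)^+$.

Apply Strassen's theorem. Then draw $\Gamma$ given $G_j$ and, independently, $A_j$ given $X_j$. This couples $\Gamma$ and $A_j$ so that $\bar G_j:=\mathbb E[G_j\mid A_j]\le X_j$. Define

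$$
Z_j=G_j+(1-G_j)\frac{X_j-\bar G_j}{1-\bar G_j},
$$

with $0/0=0$. Then $G_j\le Z_j\le1$ and $\mathbb E[Z_j\mid A_j]=X_j$.

To build the world, draw one $\Gamma$. Independently for each $j$, draw $A_j$ from its conditional law given $\Gamma$. Let $Q_j=0$ with probability $Z_j$, and $Q_j=1$ otherwise. The signals have the required laws, and the estimates are calibrated.

Conditional on $\Gamma$ and all signals, returning the answer of $m_j$ has expected loss at least $c_j+Z_j\ge\Gamma$. Abstaining has loss at least $1\ge\Gamma$. Every strategy therefore loses at least $\mathbb E\Gamma=\Phi$ in expectation. ∎

## B Cascading

**Proof of Theorem 2.** Revealing the signals early preserves the set of worlds and enlarges the set of strategies. Theorem 1 thus gives $\Phi^\circ\le V_{\rm rand}$.

*Upper bound.* Take a shortest chain of the routing instance, with costs $p_1\le\dots\le p_n$, and set $p_0=0$ and $p_{n+1}=1$. Its $i$-th rule accepts by a threshold on the risk. Let $r_i$ be the probability that it skips, and let $d_i=\mathbb E[X_{j_i}\mathbf 1\{\text{it accepts}\}]$. With $r_0=1$,

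$$
\Phi^\circ=\sum_{i=1}^n d_i+\sum_{i=0}^n r_i(p_{i+1}-p_i).
$$

For $I\subseteq\{1,\dots,n\}$, consider the cascade of the models in $I$ with the same acceptance thresholds. Let $i^+$ be the first element of $I\cup\{n+1\}$ after $i$. This cascade has length

$$
\sum_{i\in I}d_i+\sum_{i\in I\cup\{0\}}r_i\,p_{i^+}.\tag{4}
$$

Draw $U$ uniformly from $[0,1)$ and form the grid $\{e^{U-h}:h=1,2,\dots\}$. Let $S_i$ be the sum of the grid points in $[p_i,p_{i+1})$. The grid has intensity $dz/z$, so $\mathbb ES_i=p_{i+1}-p_i$. Take $I=\{i\ge1:S_i>0\}$.

If $S_i>0$, let $z$ be the largest grid point in its interval. Then $ez$ is either a grid point in a later interval or at least $1$. Hence $p_{i^+}\le ez\le eS_i$. If $S_0=0$, then $p_1=0$. The last model of cost zero then belongs to $I$, so $p_{0^+}=0$.

The expectation of (4) is therefore at most $e\Phi^\circ$. Fix a grid for which (4) is at most this value and apply Lemma 1.

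*Tightness.* Fix $\delta\in(0,1)$. Take $k$ models with costs $c_j=\delta^{1-(j-1)/k}$ and no ex-ante signals. Let $Y_j=Q_j\in\{0,1\}$ and $\Pr[Q_j=0]=\delta/c_j$. In the routing instance, the chain of all models gives

$$
0<\Phi^\circ\le\delta+\delta k(\delta^{-1/k}-1).
$$

The right side tends to $\delta(1+\ln(1/\delta))$ as $k\to\infty$.

Now consider the world in which the failure events are nested, and fix the coins of a strategy. As long as it sees only failures, it runs a fixed sequence of models, after which it receives quality $0$. Let $p_1<\dots<p_n$ be the successive maxima of the costs in this sequence, and set $p_0=\delta$ and $p_{n+1}=1$.

The strategy pays $p_{i+1}$ with probability at least $\delta/p_i$, where the last payment is the lost quality. Since $z\ge e\ln z$, its expected loss is at least

$$
\delta\sum_{i=0}^n\frac{p_{i+1}}{p_i}\ge e\,\delta\ln(1/\delta).
$$

Let $k\to\infty$ and then $\delta\to0$. ∎

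## C Cascade Routing

We first replace the unknown dependence by one penalty function per model. We then construct indices from these penalties, and finally compare the penalties with the difficulty $\Gamma$.

**Penalties** Fix known marginals and a deterministic strategy $\pi$. Its loss $\ell_\pi$ is a function on the product of their finite supports. Maximizing $\mathbb E\ell_\pi$ over worlds is a feasible and bounded linear program. By duality, there are a constant $\alpha$ and functions $\varphi_j$ such that

$$
\ell_\pi(\omega)\le\alpha+\sum_j\varphi_j(\omega_j)\ \text{ for all }\omega,
\qquad
W(\pi)=\alpha+\sum_j\mathbb E\varphi_j.\tag{5}
$$

Moving constants into $\alpha$, we assume that $\min\varphi_j=0$ for each $j$.

**Indices** In the next three definitions, each maximum ranges over the records of $m_j$ that have the displayed signals:

$$
\begin{aligned}
N_j(a)&=\max(-\varphi_j),\\
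P_j(a,y)&=\max(C_j-\varphi_j),\\
\theta_j(a,y)&=\max(C_j+1-Q_j-\varphi_j)-P_j(a,y)\in[0,1].
\end{aligned}
$$

With $y$ ranging over the values that occur together with $a$, put

$$
M_j(a,t)=\max_y\big\{P_j(a,y)-(t-\theta_j(a,y))^+\big\},
\qquad
D_j(t)=-\max_a\min\{N_j(a),M_j(a,t)\}.
$$

The function $M_j(a,\cdot)$ is continuous, nonincreasing and tends to $-\infty$. Since costs are nonnegative, $M_j(a,0)\ge N_j(a)$. Let $\sigma_j(a)$ be the smallest $t\ge0$ with $M_j(a,t)=N_j(a)$.

**Lemma 3.** *Consider a record of $m_j$ with signals $(a,y)$, and write $\sigma=\sigma_j(a)$ and $\theta=\theta_j(a,y)$. For $t\in[0,1]$:*

- *(S) If $t\le\sigma$, then $\varphi_j\ge D_j(t)$.*
- *(R) If $\sigma\le t\le\theta$, then $\varphi_j\ge D_j(t)+C_j$.*
- *(A) If $t\ge\max(\sigma,\theta)$, then $\varphi_j\ge D_j(t)+C_j+1-Q_j-t$.*

*Proof.* If $t\le\sigma$, then $N_j(a)\le M_j(a,t)$. Hence $-\varphi_j\le N_j(a)\le-D_j(t)$, which is (S).

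If $t\ge\sigma$, then $M_j(a,t)\le N_j(a)$, so

$$
P_j(a,y)-(t-\theta)^+\le M_j(a,t)\le-D_j(t).
$$

Now (R) follows from $C_j-\varphi_j\le P_j(a,y)$, and (A) follows from $C_j+1-Q_j-\varphi_j\le P_j(a,y)+\theta$. ∎

The next lemma is where we need $\pi$ to be deterministic.

**Lemma 4.** *For every $t\in[0,1]$, we have $\alpha+\sum_jD_j(t)\ge t$.*

*Proof.* For each $j$, choose $a_j$ attaining the maximum in $D_j(t)$, and $y_j$ attaining the maximum in $M_j(a_j,t)$. Then

$$
N_j(a_j)\ge-D_j(t),\qquad P_j(a_j,y_j)\ge-D_j(t),\qquad P_j(a_j,y_j)+\theta_j(a_j,y_j)\ge t-D_j(t).
$$

Show $\pi$ the signals $a_j$, and show it $y_j$ whenever it runs $m_j$. After it stops, complete the records as follows.

- A model that was not run gets a record attaining $N_j(a_j)$.
- A model that was run but not returned gets a record attaining $P_j(a_j,y_j)$.
- The returned model gets a record attaining $P_j(a_j,y_j)+\theta_j(a_j,y_j)$.

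These records agree with everything $\pi$ observed, so it behaves in the same way on them. Summing over the models gives

$$
\ell_\pi(\omega)-\sum_j\varphi_j(\omega_j)\ge t-\sum_jD_j(t).
$$

If $\pi$ abstains, the term $t$ is supplied by the lost quality $1\ge t$. By (5), the left side is at most $\alpha$. ∎

**Proof of Theorem 3.** There are finitely many deterministic strategies, so we may take $\pi$ to be optimal. Let $\pi'$ be the index strategy with the indices above, and fix any records $\omega$. Let $t$ be the largest index that $\pi'$ selects, or $t=1$ if it abstains.

When this index is selected, all current indices are at least $t$. If an index later falls below $t$, it is the unique minimum, and its model is returned immediately. At the end, every model other than the returned one therefore has current index at least $t$. Moreover, each model that was run has $\sigma_j\le t$, and the returned model has $\theta_j\le t$.

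Apply (S) to the models that were not run, (R) to those run but not returned, and (A) to the returned model. With Lemma 4, this gives

$$
\ell_{\pi'}(\omega)\le t+\sum_j\big(\varphi_j(\omega_j)-D_j(t)\big)\le\alpha+\sum_j\varphi_j(\omega_j).
$$

Taking expectations in any world shows that $W(\pi')\le W(\pi)$. ∎

### C.1 Calibrated Estimates

For a lower bound, we may restrict attention to worlds with $Q_j\in\{0,1\}$. Calibration then determines the law of each record. The construction above applies, with $W(\pi)$ in (5) denoting the worst expected loss over these worlds.

**Lemma 5.** *With $\Gamma$ as in Lemma 2, $\mathbb E\varphi_j\ge\mathbb ED_j(\Gamma)$ for every $j$.*

*Proof.* We drop the subscript $j$. By its definition, $D$ is piecewise linear, nondecreasing and $1$-Lipschitz. It is nonnegative because $N\le0$. If $a$ is the signal of a record with $\varphi=0$, then $N(a)=0$ and $M(a,t)\ge c-t$. Hence $D=0$ on $[0,c]$. This settles the case $c\ge1$, so assume $c<1$.

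*Concave majorant.* Consider the least concave majorant of $D$ on $[c,1]$. It interpolates $D$ at points $c=t_0<t_1<\dots<t_p=1$, with slopes $1\ge s_1\ge\dots\ge s_p\ge0$. Put $s_{p+1}=0$ and $\nu_i=s_i-s_{i+1}$. Then $\nu_i\ge0$, $\sum_i\nu_i\le1$, and

$$
D(t)\le\sum_{i=1}^p\nu_i\big(\min(t,t_i)-c\big)^+\qquad(0\le t\le1),\tag{6}
$$

with equality at each $t_l$. In particular,

$$
D(t_l)+c\ge\sum_{i=1}^p\nu_i\min(t_l,t_i).\tag{7}
$$

*A mixture of rules.* For $i=1,\dots,p$, consider the rule that skips if $t_i<\sigma$, rejects if $\sigma\le t_i<\theta$, and accepts otherwise. Let $L_i$ be its loss at price $t_i$. We claim that, for every record,

$$
\varphi\ge\sum_{i=1}^p\nu_i(L_i-c).\tag{8}
$$

For a given record, there are $0\le h\le n\le p$ such that the rules skip for $i\le h$, reject for $h<i\le n$, and accept for $i>n$. The right side of (8) equals $u+v(1-Q)$, where

$$
u=\sum_{i\le h}\nu_i(t_i-c)+\sum_{h<i\le n}\nu_it_i,\qquad v=\sum_{i>n}\nu_i.
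$$

We first check that $\varphi\ge u$.

- If $n=0$, then $u=0$.
- If $n=h>0$, then (S) and equality in (6) give $\varphi\ge D(t_h)\ge u$.
- If $n>h$, then (R) and (7) give $\varphi\ge D(t_n)+c\ge u$.

This proves (8) when $Q=1$ or $n=p$. In the remaining case, $Q=0$ and rule $n+1$ accepts. By (A), (7) and $v\le1$,

$$
\varphi\ge D(t_{n+1})+c+1-t_{n+1}\ge u+v\,t_{n+1}+1-t_{n+1}\ge u+v.
$$

*Conclusion.* Take expectations in (8), and use (1), (3) and (6) in turn:

$$
\mathbb E\varphi\ge\sum_i\nu_i\big(g(t_i)-c\big)\ge\sum_i\nu_i\,\mathbb E\big(\min(\Gamma,t_i)-c\big)^+\ge\mathbb ED(\Gamma).\qquad∎
$$

**Proof of Theorem 4.** Lemma 1 gives the upper bound. For any deterministic $\pi$, equation (5) and Lemmas 5, 4 and 2 give

$$
W(\pi)=\alpha+\sum_j\mathbb E\varphi_j\ge\mathbb E\Big[\alpha+\sum_jD_j(\Gamma)\Big]\ge\mathbb E\Gamma=\Phi.
$$

The linear program attains its maximum, so some world realizes this loss. ∎

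### C.2 Remaining Proofs

**Proof of Proposition 2.** We reduce from set cover. Let $S_1,\dots,S_k$ cover $\{1,\dots,n\}$, and let $s^*$ be the size of a smallest cover. Put

$$
\delta=\frac1{k+1},\qquad \eta=\frac{\delta}{n(2n+1)},\qquad c=\frac{\eta}{k+1},\qquad q^*=\eta\sum_{u=1}^n(2u+1).
$$

Every model costs $c$. The quality $Q_j$ is $0$ with probability $1-\delta$. For each $u\in\{1,\dots,n\}$, it equals $(2u+\mathbf 1\{u\in S_j\})/(2n+1)$ with probability $\delta/n$.

Suppose that we run all models in a smallest cover $T$ and return the best answer. In every world, the expected quality is at least $\int_0^1\max_{j\in T}\Pr[Q_j>z]\,dz=q^*$. Thus $V_{\rm det}\le1-q^*+cs^*$.

Conversely, let $T$ be the set of models that a deterministic strategy runs when it observes only zeros. Draw a common level $u$, which is $0$ with probability $1-\delta$ and otherwise uniform on $\{1,\dots,n\}$. Models in $T$ have quality $0$ if $u=0$, and their value for level $u$ otherwise. All other models have quality $0$ whenever $u\ne0$. Their marginals can be completed on the event $u=0$, since $\delta\le1/2$.

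On that event, the strategy runs exactly $T$ and receives quality $0$. If $T$ leaves $f$ elements uncovered, its expected loss is therefore at least

$$
1-q^*+\eta f+(1-\delta)c|T|>1-q^*+c(s^*-1).
$$

Here we used $\eta>ck$ if $f>0$, and $\delta|T|<1$ if $f=0$. Hence $s^*=\lceil(V_{\rm det}-1+q^*)/c\rceil$. ∎

**Proof of Corollary 1.** By Theorem 4, $\Phi(\lambda)$ is Lipschitz with constant $\sum_jc_j$. There are finitely many chains. Each is defined on a closed interval of $\lambda$, where its length is affine.

Fix a world. Let $\Lambda^-$ be the set of $\lambda\ge0$ at which some shortest chain has unscaled expected cost at most $B$. Define $\Lambda^+$ in the same way with cost at least $B$. Both sets are closed, and together they cover $[0,\infty)$. By Lemma 1 and $\Phi\le1$, every $\lambda\ge1/B$ belongs to $\Lambda^-$.

If $0\in\Lambda^-$, the corresponding chain has expected error at most $\Phi(0)\le E^*(B)$. Otherwise, both sets are nonempty, so they share a point $\lambda$. Mix the two corresponding chains to spend exactly $B$. By Lemma 1, the expected error is at most $\Phi(\lambda)-\lambda B\le E^*(B)$.

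For the last statement, take the world of Theorem 1 at a value of $\lambda$ that attains $E^*(B)$. ∎

**Proof of Proposition 3.** There are no ex-ante signals. Model $m_1$ is free. Its risk is $1$ with probability $1/8$, in which case we call it *flagged*, and $3/14$ otherwise. Models $m_2$ and $m_3$ have $Y_j=Q_j\in\{0,1\}$. They cost $1/8$ and $1/4$, and fail with probabilities $1/4$ and $1/8$, respectively. Equation (2) gives $b_3=1/8$, $b_2=3/16$ and $b_1=\Phi=5/16$.

Consider the following mixture.

- With probability $2/5$, run $m_1$. Abstain if it is flagged, and otherwise use the cascade $(m_2,m_3)$.
- With probability $1/2$, run $m_1$. Use $m_3$ if it is flagged, and otherwise return its answer.
- With probability $1/10$, use the cascade $(m_2,m_3)$.

Let $H$ indicate the flag, let $F_j=1-Q_j$, and let $Z=(1-H)F_1$, so that $\mathbb EZ=3/16$. The cascade $(m_2,m_3)$ loses $K=\frac18+\frac14F_2+F_2F_3$. Checking $H=0$ and $H=1$ separately shows that the loss of the mixture satisfies

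$$
\tfrac25\big(H+(1-H)K\big)+\tfrac12\big(Z+H(\tfrac14+F_3)\big)+\tfrac1{10}K
\le\tfrac12Z+\tfrac12\big(\tfrac18+\tfrac14F_2+F_3\big)+\tfrac{19}{40}H.
$$

In every world, the right side has expectation $\frac3{32}+\frac5{32}+\frac{19}{320}=\frac{99}{320}=0.99\,\Phi$. ∎
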